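# Learning advantages beyond displacement operators with conjugate states of anyons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements on $\rho\otimes\rho^*$ learn all displacement amplitudes from logarithmically many samples, and a Stone–von Neumann argument suggests that the method goes no further. We show that the same resource learns the correlation functions of non-abelian anyons. For a chain of $n$ sites in any fixed anyon model, $2^{O(k)}\log n$ copies of $\rho\otimes\rho^*$ determine all $k$-site observables to constant precision. For the hopping amplitudes of one anyon species, we then determine exactly when a fixed number $K$ of ordinary copies can replace the conjugate. At small constant precision, $O(\log n)$ measurements on $\rho^{\otimes K}$ suffice if a bound state of the anyon across at most $K$ layers can condense, meaning that it has braid-invariant states of every particle number. Otherwise $n^{\Omega(1)}$ measurements are necessary. The threshold for Ising anyons is exactly sixteen copies, and no fixed number suffices for Fibonacci anyons. For both species, no encoding reduces the hopping operators to displacement operators with bounded overhead. Our learning bounds concern samples, and we do not claim computational efficiency.

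## I. Introduction

Shadow tomography estimates $M$ expectation values from a number of copies polylogarithmic in $M$, even without any dependence on the dimension [1, 2]. General protocols measure many copies jointly. For special observables a minimal quantum memory, holding a constant number of copies, is enough. Two copies suffice for Pauli operators and for few-body fermionic operators, whereas single-copy protocols need exponentially more samples [3–6].

King, Wan and McClean [7] extended this advantage to displacement operators by replacing the second copy with the complex conjugate $\rho^*$. Displacement operators commute up to phases, and the phases cancel between $\rho$ and $\rho^*$. They also showed that finite-order unitaries which commute after a tensor extension are direct sums of displacement operators, and they asked whether other learning primitives exist.

Later work has clarified the value of additional copies. Building on Ref. [8], Nöller et al. [9] showed that learning the magnitudes of displacement amplitudes on $p$-dimensional qudits becomes easy at exactly $p$ copies, when $4\nmid p$. Ye, Liu and Deng [10] obtained a hierarchy for nonlinear functions of $\rho$. Conjugate access has also been studied for channels and for restricted entanglement [11, 12]. To our knowledge, few-copy shadow tomography has not been developed for non-abelian anyons. Exchanging two such particles applies a matrix, so there is no phase to cancel.

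In this work we give two primitives for anyons. The first treats $\rho^*$ as a mirror-image chain of antiparticles and tests which mirror pairs annihilate. It learns all few-body marginals in every anyon model, extending the logarithmic sample complexity known for fermions [5] to arbitrary braid statistics. The second uses a condensate of anyons as a phase reference and needs no conjugate. For hopping amplitudes, it achieves logarithmic sample complexity whenever any protocol with the same fixed number of ordinary copies does.

We also show that these advantages cannot be reduced to displacement operators at constant cost. The uniqueness theorem of Ref. [7] therefore has no analogue in which exact commutation is relaxed to joint measurability with constant noise.

Several ingredients come from earlier work. We use the exchange relations of anyonic fields [13], the vacuum-fusion test familiar from anyonic teleportation [14], and the idea that a condensate lifts a superselection rule [15]. Recovering phases with a known comparison state is due to Refs. [5, 6]. Our lower bounds are in the spirit of anyonic exclusion principles, which were proved for the kinetic energy in Ref. [16].

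## II. The power of conjugate states for anyons

An *anyon model* is a unitary braided fusion category [17]. Appendix A reviews what we need. Each site of a chain carries a fixed object $V$, which is a direct sum of anyon types. The unknown $\rho$ is any density matrix on the fusion space of $n$ sites.

For a set $S$ of $k$ sites and a charge-preserving operator $O$ on $k$ adjacent sites, the observable $O_S$ is defined as follows. Pull the sites of $S$ to the left end, in front of all other sites, apply $O$, and move them back.

**Task 1.** Estimate $\operatorname{Tr}(O_S\rho)$ to precision $\varepsilon$, simultaneously for all $|S|=k$ and all $\|O\|\le1$.

A *$K$-copy protocol* applies an arbitrary POVM to $K$ fresh copies in each round. It may be adaptive, and it keeps only classical data between rounds. Protocols must succeed with probability $2/3$. Implicit constants may depend on the model, on $V$ and on $K$.

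**Theorem 1.** *For every anyon model and site object, Task 1 can be solved with*
$$2^{O(k)}\,\varepsilon^{-4}\log^3(2/\varepsilon)\,\log n$$
*measurements, each using at most one copy of $\rho\otimes\rho^*$.*

The proof is in Appendix B.

## III. Replacing the conjugate by more copies

Fix an anyon type $a$ and take $V=\mathbf 1\oplus a$, so that each site is empty or holds one anyon. The *hopping operator* $T_{ij}$ moves an anyon from site $j$ to an empty site $i$, passing in front of the sites between them.

**Task 2.** Estimate all hopping amplitudes $y_{ij}(\rho)=\operatorname{Tr}(T_{ij}\rho)$, $i<j$, to precision $\varepsilon$.

This is a special case of Task 1 with $k=2$. For fermions, the $y_{ij}$ are the off-diagonal entries of the one-body density matrix.

Several copies of the chain can be regarded as layers. We write $\boxtimes$ for a bound state of anyons in different layers, and $a^\vee$ for the antiparticle of $a$.

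**Definition 1.** An anyon type $X$ *condenses* if, for every $m$, the fusion space of $m$ anyons of type $X$ contains a nonzero vector fixed by all braids. The *condensation number* $\kappa(a)$ is the least $p\ge1$ such that some
$$X=a^{\boxtimes(p-q)}\boxtimes(a^\vee)^{\boxtimes q},\qquad 0\le q\le p, \tag{1}$$
condenses. If there is no such $p$, set $\kappa(a)=\infty$.

**Theorem 2.** *Fix $a$ and $K$, and consider $K$-copy protocols without access to $\rho^*$.*

1. *If $K\ge\kappa(a)$, Task 2 can be solved with $O(\varepsilon^{-2\kappa(a)}\log n)$ measurements.*
2. *If $K<\kappa(a)$ and $\varepsilon\le1/24$, Task 2 requires $\Omega(n^\alpha/\varepsilon^2)$ measurements, for some $\alpha=\alpha(a,K)>0$.*

For an abelian anyon, $\kappa$ is the order of its exchange phase, which parallels the qudit hierarchy of Ref. [9]. The exponent $\alpha$ can often be read off from the topological spin.

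**Theorem 3.** *Let $a$ have twist $e^{2\pi is}$, and suppose that $s_K=\min_{1\le p\le K}\operatorname{dist}(ps,\mathbb Z)$ is positive. For $\varepsilon\le 1/24$, every $K$-copy protocol for Task 2 without $\rho^*$ requires*
$$\Omega\big(n^{\min(1,\,4s_K)}/\varepsilon^2\big)$$
*measurements, except that the bound is $\Omega(n/(\varepsilon^2\log n))$ when $s_K=1/4$.*

The protocol is given in Appendix C and the lower bounds in Appendix D.

## IV. Beyond displacement operators

The fermionic case reduces to Pauli operators through the Jordan–Wigner transformation. One might expect a more elaborate encoding to do the same for anyons.

**Definition 2.** A *displacement family* is a set of unitaries, on any Hilbert space, that commute pairwise up to phases. A *reduction with overhead $L$* consists of such a family, a channel $\Lambda$ from the chain to that space, and coefficients satisfying
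$$\Big\|T_{ij}-\sum_Wc_{ij,W}\Lambda^\dagger(W)\Big\|\le\frac18,\qquad \sum_W|c_{ij,W}|\le L\qquad(i<j).$$

This covers displacement operators on any number of qudits or bosonic modes, with an arbitrary nonlocal encoding.

**Theorem 4.** *For every anyon type $a$, there is one POVM $\{M_x\}$ such that*
$$T_{ij}\otimes T_{ij}^*=\sum_xf_{ij}(x)M_x\quad\text{for all }i<j,\qquad |f_{ij}(x)|=O(1). \tag{2}$$
*However, reductions obey the following bounds.*

1. *Suppose that, for some $m$, the braids on $m$ anyons of type $a$ have no common eigenvector. Then every reduction has $L\ge(\log n)^{\Omega(1)}$.*
2. *Fix $p$ and suppose that $a^{\boxtimes p}$ does not condense. Then every reduction whose commutation phases are $p$-th roots of unity has $L\ge n^{\Omega(1)}$.*

Equation (2) is the property of displacement operators on which the algorithm of Ref. [7] rests. Theorem 4 shows that this property has other sources. The proof is in Appendix E.

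## V. Application 1: Ising anyons

**Corollary 5.** *The Ising anyon has $\kappa=16$. At fixed $\varepsilon\le1/24$ and without $\rho^*$, Task 2 requires $\Omega(n^{1/4})$ measurements for every $K\le15$, while $O(\log n)$ suffice for $K=16$.*

This is a learning counterpart of Kitaev's sixteenfold way [17]. Although Ising braids are Clifford gates, part 1 of Theorem 4 applies to them.

## VI. Application 2: Fibonacci anyons

**Corollary 6.** *The Fibonacci anyon has $\kappa=\infty$. At fixed $\varepsilon\le1/24$, Task 2 has the following sample complexity.*

| Available in each round | Number of rounds |
|---|---|
| $\rho$ | $\Omega(n)$ and $O(n\log n)$ |
| $\rho^{\otimes K}$, $K\le4$ | $\Omega(n^{4/5})$ |
| $\rho^{\otimes K}$, any fixed $K$ | $n^{\Omega(1)}$ |
| $\rho\otimes\rho^*$ | $O(\log n)$ |

For displacement operators on qudits of fixed dimension, a fixed number of ordinary copies replaces the conjugate. Here no fixed number does, even though the local system and the precision are fixed and the observables are two-body. Both parts of Theorem 4 apply, the second for every $p$. The absence of condensates in stacked Fibonacci layers was established in other formulations in Refs. [18, 19].

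Both corollaries are proved in Appendix F.

## VII. Conclusions and outlook

A conjugate pair learns the few-body observables of every anyon model. For hopping amplitudes, the number of ordinary copies that replaces it is the condensation number. The separations are between $\log n$ and a power of $n$, as they are for fermions.

Three questions remain. First, our comparison states are found by exhaustive search, and we do not know how to find them efficiently. Second, the exponent $4s_K$ suggests that conformal weights govern the exact sample complexity. Third, our bound on $L$ for unrestricted commutation phases is only a power of $\log n$. It excludes reductions with constant overhead, but leaves open those with polylogarithmic overhead.

## Appendix A: Background

### 1. Anyon models

We use the standard graphical calculus [17, Appendix E] and suppress associators. The fusion space of an object $U$ is
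$$\mathcal H(U)=\bigoplus_z\operatorname{Hom}(z,U),$$
where $z$ runs over the anyon types, that is, the simple objects. Morphisms act on these spaces by composition. The algebra $\operatorname{End}(U)$ consists of the block-diagonal matrices on $\mathcal H(U)$. Conjugation and transposition refer to a fixed orthonormal basis adapted to the blocks.

The braiding $c_{U,X}:U\otimes X\to X\otimes U$ is unitary and natural in both arguments. We draw $X$ in front. We use the following facts.

* **Traces.** The quantum trace $\operatorname{tr}$ is faithful and positive, with $\operatorname{tr}1_U=d_U$. Write $\tau=\operatorname{tr}/d_U$. The partial trace $\operatorname{tr}_X:\operatorname{End}(X\otimes U)\to\operatorname{End}(U)$ is positive, sends $1$ to $d_X1$, and satisfies $\operatorname{tr}_X[(1\otimes g)N(1\otimes f)]=g\operatorname{tr}_X(N)f$.
* **Twists.** For simple $X$, we have $\operatorname{tr}_X(c_{X,X})=\theta_X1_X$, where the twist $\theta_X=\theta_{X^\vee}$ is a phase.
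* **Rotation.** Rotating diagrams by $\pi$ gives a linear map $P\mapsto P^\vee$. It reverses products and preserves adjoints and traces.
* **Layers.** Stacking gives $\operatorname{End}(U\boxtimes U')=\operatorname{End}(U)\otimes\operatorname{End}(U')$. Braids act layer by layer, and twists and dimensions multiply.

For $V=\mathbf1\oplus a$,
$$\mathcal H(V^{\otimes n})=\bigoplus_{S\subseteq[n]}\mathcal H(a^{\otimes|S|}).$$
If $j\in S$ and $i\notin S$, then $T_{ij}$ maps the summand $S$ to the summand $(S\setminus\{j\})\cup\{i\}$ by a braid. It annihilates the other summands.

### 2. Fields

A *field of charge $X$* on a site is a morphism $f:V\to X\otimes V$. It acts at site $i$ of $U=V^{\otimes n}$ by
$$f_i=(c_{V^{\otimes(i-1)},X}\otimes1)(1\otimes f\otimes1):U\to X\otimes U.$$
The same definition applies when the sites carry different objects. For $V=\mathbf 1\oplus a$, let $b$ be the field that sends $a$ to $a\otimes\mathbf1$ and annihilates $\mathbf1$. Then $T_{ij}=b_i^\dagger b_j$.

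**Lemma 7.** *Let $F_i,F_j$ be fields of charge $X$ at sites $i<j$. With $R=c_{X,X}$,*
$$(1\otimes F_i)F_j=(R\otimes1)(1\otimes F_j)F_i, \tag{A1}$$
$$F_jF_i^\dagger=(1\otimes F_i^\dagger)(R\otimes1)(1\otimes F_j). \tag{A2}$$

*Proof.* Cut the chain between the two sites, so that $U=Y\otimes Y'$, $F_i=f\otimes1$ and $F_j=(c_{Y,X}\otimes1)(1\otimes g)$. By naturality, the left sides equal
$$(c_{X\otimes Y,X}\otimes1)(f\otimes g)\qquad\text{and}\qquad(1\otimes F_i^\dagger)(c_{X\otimes Y,X}\otimes1)(1\otimes g).$$
Now substitute $c_{X\otimes Y,X}=(c_{X,X}\otimes1)(1\otimes c_{Y,X})$. ∎

Suppose $l$ is larger than both $i$ and $j$, or smaller than both. Applying (A2) or its adjoint, and then (A1), gives
$$F_l\,F_i^\dagger F_j=(1\otimes F_i^\dagger F_j)F_l. \tag{A3}$$
This holds also for $i=j$, and it uses only that $R$ is unitary. In particular, bilinears $F^\dagger F$ on strictly nested pairs of sites commute.

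For simple $X$ and $R=c_{X,X}$, the partial trace of (A2) is
$$\operatorname{tr}_X(F_jF_i^\dagger)=\theta_XF_i^\dagger F_j\qquad(i<j). \tag{A4}$$

A hop to the right can be written as a hop of the antiparticle to the left.

**Lemma 8.** *There are fields $u,v$ of charge $a^\vee$ and norm at most one such that $T_{ij}^\dagger=d_a\,u_i^\dagger v_j$ for all $i<j$.*

*Proof.* Let $\mathrm{ev}:a\otimes a^\vee\to\mathbf1$ and $\mathrm{coev}:\mathbf1\to a^\vee\otimes a$ be the cap and cup, each of norm $\sqrt{d_a}$. For a field $g$ of charge $a$, set $\tilde g=(1\otimes g^\dagger)(\mathrm{coev}\otimes1)$. The zigzag identity gives $g^\dagger=(\mathrm{ev}\otimes1)(1\otimes\tilde g)$. By naturality, $g\mapsto\tilde g$ commutes with extending a field to a longer chain.

The sites to the left of $i$ play no role, so take $i=1$. Then $T_{ij}=(f\otimes1)(1_V\otimes g)$, where $f=b^\dagger c_{V,a}$ and $g$ is $b_j$ on the remaining sites. Hence
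$$T_{ij}^\dagger=(f'\otimes1)(1_V\otimes\tilde g),\qquad f'=(1_V\otimes\mathrm{ev})(f^\dagger\otimes1).$$
Take $u^\dagger=f'c_{V,a^\vee}^{-1}/\sqrt{d_a}$ and $v=\tilde b/\sqrt{d_a}$. ∎

Taking products over layers, for each $X$ in (1) we obtain fields $u,v$ of charge $X$ and norm at most one with
$$T_{ij}^{\otimes(p-q)}\otimes(T_{ij}^\dagger)^{\otimes q}=d_a^{\,q}\,u_i^\dagger v_j\qquad(i<j). \tag{A5}$$

## Appendix B: Learning marginals with conjugate states

Let $U=V^{\otimes n}$ and $D=d_V^k$. Let $J_S$ be the braid that pulls the sites of $S$ to the left, in front of the others, so that $O_S=J_S^\dagger(O\otimes1)J_S$. Define the marginal $\rho_S\in\operatorname{End}(V^{\otimes k})$ by
$$\tau(\rho_SO)=\operatorname{Tr}(\rho\,O_S).$$

Give the Hermitian part of $\operatorname{End}(V^{\otimes k})$ the inner product $\langle A,B\rangle=\tau(AB)$ and its norm $\|\cdot\|_2$. This space has dimension at most $D^2$. By Cauchy–Schwarz, Task 1 is solved once every $\rho_S$ is known to within $\varepsilon$ in this norm.

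### 1. Annihilation sampling

**Proposition 9.** *There is a two-copy POVM with outcomes $x\in\{0,1\}^n$ such that, on input $\omega^*\otimes\rho$,*
$$\mathbb E\prod_{i\in S}x_i=D^{-2}\langle\omega_S,\rho_S\rangle \tag{B1}$$
*for all states $\omega,\rho$ and all $|S|=k$.*

*Proof.* Place the dual chain $U^\vee$ to the left of $U$. Its sites appear in reverse order. Let $e$ be the projection on $(V^{\otimes k})^\vee\otimes V^{\otimes k}$ given by a cap followed by a cup, divided by $D$. Define
$$E_S=\mathcal J_S^\dagger(1\otimes e\otimes1)\mathcal J_S,\qquad\mathcal J_S=(J_S^\dagger)^\vee\otimes J_S.$$
Its diagram joins each site of $S$ to its mirror image, by nested caps and cups lying in front of all other strands.

Let $E_i$ be the same construction for one site. For $i<j$, the arcs of $E_j$ lie in front of the whole diagram of $E_i$ and can be slid past it. Thus the $E_i$ are commuting projections, and $E_S=\prod_{i\in S}E_i$.

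For $Q\in\operatorname{End}(U)$, let $Q^{(S)}$ be the normalized partial trace of $J_SQJ_S^\dagger$ over the last $n-k$ sites. It satisfies $\tau(Q^{(S)}O)=\tau(QO_S)$. We have
$$\mathcal J_S(P^\vee\otimes Q)\mathcal J_S^\dagger=(J_SPJ_S^\dagger)^\vee\otimes J_SQJ_S^\dagger.$$
Close the outer strands on each side, and then straighten the remaining loop. This gives
$$\tau\big((P^\vee\otimes Q)E_S\big)=D^{-2}\tau\big(P^{(S)}Q^{(S)}\big).$$

Let $\mathcal P$ be the $\tau$-preserving conditional expectation from $\operatorname{End}(U^\vee\otimes U)$ onto $\operatorname{End}(U^\vee)\otimes\operatorname{End}(U)$. For a Hermitian orthonormal basis $\{O^\nu\}$ of $\operatorname{End}(V^{\otimes k})$, the last identity says that
$$\mathcal P(E_S)=D^{-2}\sum_\nu(O^\nu_S)^\vee\otimes O^\nu_S. \tag{B2}$$

The map $\mathcal P$ is positive and unital, so it sends the joint spectral projections of the $E_i$ to a POVM. The identification $P^\vee\leftrightarrow P^T$ is a $*$-isomorphism, because rotation and transposition both reverse products. It turns this POVM into one on $\mathcal H(U)^{\otimes2}$. Since $\operatorname{Tr}(\omega^*P^T)=\operatorname{Tr}(\omega P)$, Eq. (B2) gives (B1). ∎

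### 2. Recovering the marginals

Set $N=\lceil CD^2\log(2D/\varepsilon)\rceil$ for a large absolute constant $C$, and set $\delta=\varepsilon^2/(50\sqrt N)$.

> **Algorithm 1.** Learning all $k$-site marginals.
>
> **Input:** copies of $\rho\otimes\rho^*$.
>
> **Output:** an estimate of every $\rho_S$.
>
> 1. Use Proposition 9 on $\rho^*\otimes\rho$ to estimate every $\|\rho_S\|_2^2$ to within $\delta$.
> 2. For $t=1,\dots,N$:
>    - Find a state $\omega^t$ that, when substituted for $\rho$, agrees to within $\delta$ with all estimates so far.
>    - Prepare $(\omega^t)^*$ and use Proposition 9 to estimate every $\langle\omega^t_S,\rho_S\rangle$ to within $\delta$.
> 3. For each $S$, output the $\omega^t_S$ with the smallest estimated distance to $\rho_S$.

*Proof of Theorem 1.* By Hoeffding's inequality, $O(D^4\delta^{-2}\log(Nn^k))$ samples per stage make all estimates correct with probability $2/3$. Summing over the $N+1$ stages gives the stated count. Assume the estimates are correct. Then $\rho$ itself is always an admissible choice of $\omega^t$.

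Fix $S$, and write $r=\rho_S$, $w_t=\omega^t_S$ and $\Delta_t=w_t-r$. By construction,
$$|\langle\Delta_t,w_l\rangle|\le2\delta\quad(l<t),\qquad\big|\|w_t\|_2^2-\|r\|_2^2\big|\le2\delta.$$

Suppose that $\|\Delta_t\|_2\ge\varepsilon/2$ for all $t$. We use a determinant argument from linear bandits [20]. Put $\lambda=\varepsilon^2/128$ and $\Sigma_t=\lambda I+\sum_{l<t}|w_l\rangle\langle w_l|$. Then
$$\langle\Delta_t,w_t\rangle\ge\tfrac12\|\Delta_t\|_2^2-\delta\ge\tfrac14\|\Delta_t\|_2^2,$$
$$\langle\Delta_t,\Sigma_t\Delta_t\rangle\le\lambda\|\Delta_t\|_2^2+4N\delta^2\le\tfrac1{16}\|\Delta_t\|_2^4.$$
Cauchy–Schwarz gives $\langle w_t,\Sigma_t^{-1}w_t\rangle\ge1$, so $\det\Sigma_{t+1}\ge2\det\Sigma_t$. Also $\|w_t\|_2\le D$ by (B1). Therefore
$$2^N\le(1+ND^2/\lambda)^{D^2},$$
which is false for large $C$.

Some $t$ thus has $\|\Delta_t\|_2<\varepsilon/2$. Each $\|\Delta_t\|_2^2$ is estimated to within $3\delta$, so the output has squared error at most $\varepsilon^2/4+6\delta\le\varepsilon^2$. ∎

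## Appendix C: Learning with a condensate

### 1. The measurement

**Proposition 10.** *Suppose the anyon type $X$ condenses. Let $u,v$ be fields of charge $X$ and norm at most one on the sites of a chain $U$. There is one POVM in $\operatorname{End}(U)$ that gives unbiased estimators of all $u_i^\dagger v_j$, $i<j$, each bounded in modulus by $64d_X$.*

*Proof.* Let $m=\lfloor n/2\rfloor$. Braids preserve total charge, so there is a braid-invariant unit vector $w\in\operatorname{Hom}(z,X^{\otimes m})$ for some anyon type $z$. Take $n$ ancilla sites carrying $\mathbf1\oplus X$, in the state
$$\binom nm^{-1/2}\sum_{|S|=m}|S\rangle\otimes w.$$
Neutralize its charge with a spectator $z^\vee$. This gives an isometry $\xi:\mathbf1\to Z$, where $Z=z^\vee\otimes(\mathbf1\oplus X)^{\otimes n}$.

Let $B_i$ be the field that removes the anyon at ancilla site $i$. A hop acts on $w$ by a braid, and hence trivially. For $i\ne j$ it follows that
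$$\xi^\dagger B_j^\dagger B_i\,\xi=\frac{m(n-m)}{n(n-1)}\ge\frac14. \tag{C1}$$

Place $Z$ to the left of $U$, with its sites labelled $n,\dots,1$ from left to right. Define $C_i=B_i^\dagger u_i$ and $C_i'=B_i^\dagger v_i$. These act on nested pairs of sites. By (A3), the operators with index $i$ and their adjoints commute with those of every other index.

Independently for each $i$, measure one of $\operatorname{Re}C_i$, $\operatorname{Im}C_i$, $\operatorname{Re}C'_i$ and $\operatorname{Im}C'_i$, chosen uniformly. Reweighting the outcome gives unbiased estimators of $C_i$ and $C'_i$ of modulus at most $4$. Products of these estimate $C_i^\dagger C'_j$ for $i\ne j$, with modulus at most $16$.

Pull this measurement back to $U$ along $\iota=\xi\otimes1_U$. By naturality, $v_j\iota=(1\otimes\iota)v_j$, and likewise for $u_i$. Hence
$$\iota^\dagger C_i^\dagger C'_j\,\iota=\mu\,u_i^\dagger v_j,\qquad\mu1_X=(1\otimes\xi^\dagger)B_iB_j^\dagger(1\otimes\xi),$$
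where $\mu$ is a scalar because $X$ is simple.

For $i<j$, the field $B_j$ lies to the left of $B_i$. Taking the trace and using (A4) gives
$$d_X\mu=\theta_X\,\xi^\dagger B_j^\dagger B_i\,\xi.$$
By (C1), $\mu$ is a known number with $|\mu|\ge1/(4d_X)$. Divide the estimators by $\mu$. ∎

### 2. Resolving the phases

*Proof of Theorem 2, part 1.* Let $p=\kappa(a)$, and take a condensing $X$ as in (1). Apply Proposition 10 to the fields in (A5). On any product of $p$ states, we obtain bounded unbiased estimators of the product of their amplitudes $y_{ij}$, with $q$ of the factors conjugated. Set $\delta=(\varepsilon/2)^p/2$. We now follow the comparison method of Refs. [5, 6].

First measure $\rho^{\otimes p}$ to estimate every $|y_{ij}(\rho)|^p$ to within $\delta$. Find a state $\omega$ that agrees with these estimates to within $\delta$. Since $|x-x'|^p\le|x^p-x'^p|$ for $x,x'\ge0$,
$$\big||y_{ij}(\omega)|-|y_{ij}(\rho)|\big|\le\varepsilon/2.$$

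Next measure $\rho\otimes\omega^{\otimes(p-1)}$, again to precision $\delta$. If $|y_{ij}(\omega)|\le\varepsilon/2$, output zero. Otherwise divide by the known factors contributed by $\omega$. This gives $y_{ij}(\rho)$, or its complex conjugate if the first layer carries $a^\vee$, with error at most $\delta/(\varepsilon/2)^{p-1}=\varepsilon/4$. Each stage uses $O(\delta^{-2}\log n)$ measurements. ∎

## Appendix D: Sample complexity lower bounds

We use a many-versus-one distinguishing task, as in Refs. [4, 7]. Throughout, $(i,j)$ is uniform subject to $i\le n/2<j$. For a word $w\in\{1,T,T^\dagger\}^K$, let $T_{ij}^w$ be the corresponding tensor product. Define
$$\Gamma=\max_{w\ne(1,\dots,1)}\ \sup_\varphi\ \mathbb E_{ij}\,|\varphi(T_{ij}^w)|^2,$$
where $\varphi$ ranges over all states on $K$ copies of the chain.

**Proposition 11.** *For $\varepsilon\le1/24$, every $K$-copy protocol for Task 2 without $\rho^*$ uses $\Omega(1/(\varepsilon^2\Gamma))$ rounds.*

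*Proof.* Let $\rho_0$ choose the occupied set uniformly and be maximally mixed on its fusion space. Write $T=T_{ij}$. This operator commutes with $\rho_0$, and
$$T^2=0,\qquad\|T+T^\dagger\|\le1,\qquad\operatorname{Tr}(\rho_0T)=0,\qquad\operatorname{Tr}(\rho_0T^\dagger T)=\tfrac14.$$
With $\lambda=12\varepsilon\le1/2$, define the state $\rho_{ij}=\rho_0(1+\lambda T+\lambda T^\dagger)$. It has $y_{ij}=3\varepsilon$, whereas $\rho_0$ has $y_{ij}=0$.

The transcript distributions $P_0$ and $P_{ij}$ of a successful protocol are therefore at total variation distance at least $1/3$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_{ij})\ge2/9$.

Consider one round with POVM $\{M_x\}$. Put $\sigma=\rho_0^{\otimes K}$ and $p_x=\operatorname{Tr}(M_x\sigma)$. Let $\varphi_x$ be the state with density matrix $\sigma^{1/2}M_x\sigma^{1/2}/p_x$. The likelihood ratio of outcome $x$ is
$$\ell_x=\varphi_x\big((1+\lambda T+\lambda T^\dagger)^{\otimes K}\big)\ge2^{-K}.$$
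We have $-\log\ell\le-(\ell-1)+(\ell-1)^2/\ell$ and $\sum_xp_x(\ell_x-1)=0$. So the divergence contributed by this round is at most $2^K\sum_xp_x(\ell_x-1)^2$. Expand $\ell_x-1$ into its fewer than $3^K$ words. After averaging over $(i,j)$, the contribution is at most $18^K\lambda^2\Gamma$.

In the chain rule for $\mathrm{KL}(P_0\|P_{ij})$, histories are drawn from $P_0$, which does not depend on $(i,j)$. Thus $N$ adaptive rounds satisfy $2/9\le N\,18^K\lambda^2\Gamma$. ∎

*Proof of Theorem 2, part 2, and of Theorem 3.* Consider a word with $p$ nontrivial letters, where $1\le p\le K$. By (A5), it equals $d_a^qF_i^\dagger F_j$ on those layers. Here $F_l=u_l$ for $l\le n/2$ and $F_l=v_l$ otherwise. These fields are contractions with a charge $X$ of the form (1).

If $K<\kappa(a)$, then $X$ does not condense, and Lemma 12 below applies. For each $i$, choose phases $z_j$ that align the terms. Then
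$$\sum_{j>n/2}|\varphi(F_i^\dagger F_j)|^2\le\sum_{j>n/2}|\varphi(F_i^\dagger F_j)|\le\Big\|\sum_{j>n/2}z_jF_j\Big\|=O(n^{1-\alpha}).$$
There are finitely many words, so $\Gamma=O(n^{-\alpha})$ for some $\alpha>0$.

For Theorem 3, apply Lemma 13 below with $\theta_X=e^{2\pi ips}$. It gives $\Gamma=O(n^{-\min(1,4s_K)})$, with an extra factor of $\log n$ if $s_K=1/4$. Proposition 11 finishes both proofs. ∎

### 1. A bound from the braid representation

In the next lemma the $F_i$ may have coefficients that are bounded operators on an auxiliary Hilbert space. We write $R_l$ for $R$ acting on strands $l$ and $l+1$.

**Lemma 12.** *Let $R\in\operatorname{End}(X\otimes X)$ be unitary, and suppose that*
$$\sum_{l=1}^{m-1}(R_l-1)^\dagger(R_l-1)\ge\gamma>0\quad\text{on }X^{\otimes m}. \tag{D1}$$
*There is $\alpha=\alpha(m,\gamma)>0$ such that any contractions $F_1,\dots,F_n$ obeying (A1) and (A2) satisfy $\|\sum_iF_i\|\le(m+1)n^{1-\alpha}$.*

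*Proof.* First take $M=m+1$ fields. Suppose a unit vector $\psi$ has $\|\sum_iF_i\psi\|\ge(1-\delta)M$. Then $\|F_i\psi\|\ge1-\delta M$ for each $i$, and
$$\sum_{i<j}\|F_i\psi-F_j\psi\|^2=M\sum_i\|F_i\psi\|^2-\Big\|\sum_iF_i\psi\Big\|^2\le2\delta M^2=:\beta^2.$$

For any list of indices define
$$v(i_1,\dots,i_m)=(1_{X^{\otimes(m-1)}}\otimes F_{i_m})\cdots(1_X\otimes F_{i_2})F_{i_1}\psi,$$
and put $v_0=v(1,\dots,m)$. By (A3), the positive contractions $N_i=F_i^\dagger F_i$ commute, and
$$\|v_0\|^2=\langle\psi,N_1\cdots N_m\psi\rangle\ge1-2\delta mM.$$

Suppose we replace the entry $i_l$ by $i'$, where each earlier entry is smaller than both or larger than both. By (A1), one and the same product of matrices $R_r^{\pm1}$ moves either index to the first position. There the two vectors differ by a contraction applied to $F_{i_l}\psi-F_{i'}\psi$. The replacement therefore changes $v$ by at most $\beta$. No condition on the later entries is needed.

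Starting from $v_0$, make three such replacements in positions $l$ and $l+1$:
$$(l,\,l+1)\to(l+2,\,l+1)\to(l+2,\,l)\to(l+1,\,l).$$
By (A1), the final vector is $R_lv_0$. Hence $\|R_lv_0-v_0\|\le3\beta$, and (D1) gives
$$\gamma(1-2\delta mM)\le18\delta mM^2.$$
This is false for a sufficiently small $\delta=\delta(m,\gamma)>0$. For that $\delta$, any $M$ fields satisfy $\|\sum_iF_i\|\le(1-\delta)M$.

Sums over consecutive blocks of indices again obey (A1) and (A2), and so do their scalar multiples. By induction, a sum of $M^h$ contractions has norm at most $((1-\delta)M)^h$. Pad with zero fields up to the next power of $M$, and take $\alpha=-\log_M(1-\delta)$. ∎

### 2. A bound from the twist

**Lemma 13.** *Let $X$ be simple, with $\theta_X=e^{2\pi is}$ and $0<|s|\le1/2$. Let $F_1,\dots,F_n$ be fields of charge $X$ and norm at most one at successive sites. For every state $\varphi$,*
$$\sum_{i<j}|\varphi(F_i^\dagger F_j)|^2=O\big(n^{2-\min(1,4|s|)}\big),$$
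*with an extra factor of $\log n$ if $|s|=1/4$. The constant depends only on $X$.*

*Proof.* The matrices
$$G_{ij}=\varphi(F_i^\dagger F_j),\qquad G'_{ij}=\varphi\big(\operatorname{tr}_X(F_jF_i^\dagger)\big)$$
are positive semidefinite. So is the entrywise product of $\overline G$ and $G'$. Its diagonal entries are at most $d=d_X$. By (A4), its entries above the diagonal are $\theta_X|G_{ij}|^2$.

Put $t=2\pi|s|$ and
$$h(z)=\frac1n\sum_{i<j}|G_{ij}|^2z^{j-i}.$$
Evaluate the entrywise product and its complex conjugate on the vector $(z^j)_j$ with $|z|=1$. This gives
$$\operatorname{Re}\big(e^{\pm it}h(z)\big)\ge-d/2, \tag{D2}$$
which extends to the unit disk by the minimum principle.

We must bound $nh(1)$. The coefficients of $h$ are nonnegative and its degree is below $n$. Hence $h(1)\le e\,h(r)$ for $r=1-1/n$.

**Case 1:** $t>\pi/2$. Setting $z=1$ in (D2) gives $h(1)\le d/(2|\cos t|)$.

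**Case 2:** $t<\pi/2$. By (D2), the function $g=h+d/\cos t$ is nonzero and satisfies $|\arg g|<\frac\pi2(1-4|s|)$. So $g^{1/(1-4|s|)}$ is analytic with positive real part, and it is real on $[0,1)$. Harnack's inequality gives $h(r)\le g(r)\le g(0)(2n)^{1-4|s|}$.

**Case 3:** $t=\pi/2$. Now $|\operatorname{Im}h|\le d/2$, so $e^{\pi h/d}$ has nonnegative real part. Harnack's inequality gives $h(r)\le(d/\pi)\log(2n)$. ∎

## Appendix E: Reductions to displacement operators

*Proof of Theorem 4.* Let $\bar a$ be the anyon corresponding to $a$ in the complex conjugate model. Its braid matrices and hopping operators are the conjugates of those of $a$. The maximally entangled vector between the two fusion spaces is fixed by every braid, so $a\boxtimes\bar a$ condenses. Proposition 10 with $u=v=b\boxtimes\bar b$ gives (2), with $|f_{ij}|\le64d_a^2$.

Now consider a reduction with overhead $L$. With $\rho_0$ as in Appendix D, let $\Phi=\sum_x\rho_0^{1/2}|x\rangle\otimes|x\rangle$. Then $\langle\Phi|T_{1j}\otimes T_{1j}^*|\Phi\rangle=1/4$. For each $j>1$, some member $W$ of the family must therefore satisfy
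$$|\langle\Phi|\Lambda^\dagger(W)\otimes T_{1j}^*|\Phi\rangle|\ge\frac1{8L}.$$
Apply $\Lambda$ to the first half of $\Phi$ and take complex conjugates. We obtain one state $\varphi$, and unitaries $W_2,\dots,W_n$ commuting up to phases, such that
$$|\varphi(W_j\otimes T_{1j})|\ge\frac1{8L}\qquad\text{for all }j>1. \tag{E1}$$

**Part 2.** The operators $W_j^{\otimes p}$ commute. For any phases $z_j$, the fields $F_j=z_jW_j^{\otimes p}\otimes b_j^{\boxtimes p}$ thus obey (A1) and (A2) with the braiding of $a^{\boxtimes p}$. Evaluate $(b_1^{\boxtimes p})^\dagger\sum_jF_j$ in $\varphi^{\otimes p}$, choosing the $z_j$ to align the terms. Lemma 12 gives
$$(n-1)(8L)^{-p}=O(n^{1-\alpha}),$$
so $L=\Omega(n^{\alpha/p})$.

**Part 1.** Divide the unit circle into $N$ equal arcs. Color each pair $j<l$ by the arc containing its commutation phase. By Ramsey's theorem, if $n-1\ge N^{N^2}$ there is a monochromatic set $I$ of $N$ indices. We may take $N=\Omega((\log n)^{1/3})$. Let $\zeta$ be the midpoint of the arc.

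We make all these phases exactly $\zeta$ by attaching oscillators, a device from dilation theory [21]. For each pair $j<l$ in $I$, add one oscillator in its vacuum state. Multiply $W_j$ by $e^{it\hat x}$ and $W_l$ by $e^{\pm it\hat p}$, where the sign and $t^2\le\pi/N$ are chosen to correct the phase of that pair.

The new unitaries satisfy $W'_jW'_l=\zeta W'_lW'_j$ for $j<l$. Each has gained $N-1$ factors on distinct oscillators, with vacuum expectations $e^{-t^2/4}$. So (E1) continues to hold up to a factor of $e^{-\pi/4}$.

The fields $F_j=z_jW'_j\otimes b_j$, $j\in I$, obey (A1) and (A2) with $R=\zeta c_{a,a}$. The braids on $m$ anyons have no common eigenvector, so (D1) holds for every $\zeta$. By compactness of the circle, it holds with a $\gamma$ independent of $\zeta$. Aligning phases and applying Lemma 12 gives
$$\frac{e^{-\pi/4}N}{8L}\le(m+1)N^{1-\alpha}.$$
Hence $L=\Omega((\log n)^{\alpha/3})$. ∎

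## Appendix F: Ising and Fibonacci anyons

Both anyons are self-dual, so only $a^{\boxtimes p}$ occurs in Definition 1.

*Proof of Corollary 5.* The Ising anyon has $s=1/16$. Each sector of its fusion space is a register of qubits. A braid generator acts there as $e^{-i\pi/8}\,i^{(1-P)/2}$, where $P$ is a Hermitian Pauli operator, possibly $\pm1$ [17].

For $K\le15$ we have $s_K=1/16$, so Theorem 3 gives the bound $\Omega(n^{1/4})$. Part 1 of Theorem 2 then forces $\kappa\ge16$.

On sixteen layers the phase $e^{-i\pi/8}$ disappears, and a generator with $P=\pm1$ acts trivially. For any other $P$, the operator $i^{(1-P)/2}$ is a Clifford conjugate of $S=\operatorname{diag}(1,i)$. It is therefore a product of $H$, $S$ and CNOT gates.

Take a doubly even self-dual binary code of length sixteen, such as two copies of the extended Hamming code. The uniform superposition of its codewords is fixed by $H^{\otimes16}$ and $S^{\otimes16}$, and two copies of it are fixed by $\mathrm{CNOT}^{\otimes16}$ [22]. Place this state across the sixteen layers of each qubit in one sector. The result is fixed by all braids, so $\kappa=16$.

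On three Ising anyons, the generators are proportional to $S$ and $HSH$. These have no common eigenvector, which verifies the hypothesis of Theorem 4, part 1. ∎

*Proof of Corollary 6.* The fusion space of $m$ Fibonacci anyons has two sectors, whose dimensions are the Fibonacci numbers $f_{m-1}$ and $f_m$. Up to an overall phase on the generators, the braid representation is the Jones representation at a fifth root of unity.

By Ref. [23, Theorem 0.1], for $m\ge3$ the closure of the image of that Jones representation contains $SU(f_{m-1})\times SU(f_m)$. This group is generated by its commutators, so the overall phase does not affect the conclusion.

Given $p\ge1$, choose $m$ with $f_{m-1}>p$. Each summand of the $p$-layer fusion space has $p_1$ factors from the first sector and $p_2$ from the second, with $p_1+p_2=p$. A central element $(\zeta_1,\zeta_2)$ acts on it by $\zeta_1^{p_1}\zeta_2^{p_2}$. Some choice makes this scalar different from one. There is thus no invariant vector, and $\kappa=\infty$.

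The Fibonacci anyon has $s=2/5$. Hence $s_1=2/5$ and $s_2=s_3=s_4=1/5$. The lower bounds follow from Theorems 2 and 3, and the last row of the table follows from Theorem 1.

For the single-copy upper bound, group the pairs $(i,j)$ by the value of $i+j$. There are fewer than $2n$ groups, and the pairs within a group are nested. By (A3), the real parts of their hopping operators commute, as do the imaginary parts. Measuring each group $O(\varepsilon^{-2}\log n)$ times solves Task 2.

Finally, for $m=4$ the two sectors are irreducible of dimensions two and three. This verifies the hypothesis of Theorem 4, part 1. ∎
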